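# A short proof of asymptotic normality for sieve GMM estimators of spatial dynamic panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Qu and Zhang (2026) state that, in a spatial dynamic panel with unknown spatial weights, sieve GMM estimators of the parametric component are consistent and $\sqrt{n(T-1)}$-asymptotically normal. We give a short proof under their rate conditions, for both of their spatial specifications and all three of their variance structures. One variance inequality yields uniform convergence, the central limit theorem and concentration of the weighting matrix. Two counterexamples show that the printed statement needs repair: the dependence of the instruments must be restricted, and the variance formula must change under heteroskedasticity over time. We also impose explicit conditions on the parameter space and the first estimation step. Like the original proof, ours treats the ingredients of the best moments as known.

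*JEL classification:* C13, C14, C23

*Keywords:* Spatial dynamic panels, sieve GMM, Efron–Stein inequality, increasing dimension

## 1. Introduction

This paper gives a short proof of the main limit theorem for spatial dynamic panel data (SDPD) models whose spatial weights are unknown functions of distance. For parametric SDPD models, estimation from linear and quadratic moments is developed by Lee and Yu (2014) and Kuersteiner and Prucha (2020). Gupta, Qu and Zhang (2026), henceforth GQZ, expand the weights in a series, so that the numbers of parameters and moments diverge. Their Theorem 4.1 asserts consistency and asymptotic normality of the finite-dimensional component.

The only earlier proof we know is theirs. It uses a generic uniform law of large numbers, a block-by-block analysis of the first-order conditions, separate bias calculations, a projection that removes the sieve coefficients, and a term-by-term expansion of a conditional variance. A supplement of eleven lemmas supports these steps.

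Our argument is shorter for two reasons. First, every sample average in the problem is an inner product of two vectors that change little when one disturbance is redrawn. The Efron–Stein inequality bounds all their variances at once. Summing this bound over a power series makes it uniform in the parameter, so no equicontinuity argument is needed. Second, we linearize the whole parameter vector in one step. The linearization error and the Jacobian error bound each other, and solving the two inequalities shows that the former is negligible.

The tools come from earlier work. Measuring dependence by redrawing a shock is due to Wu (2005), and Jiang et al. (2025) give a version for networks. The martingale representation of linear-quadratic forms follows Kelejian and Prucha (2001) and is also used by GQZ. The orthogonality of forward-differenced linear and quadratic moments appears in Kuersteiner and Prucha (2020). Our consistency step is the triangle-inequality argument of Pakes and Pollard (1989). Power series on boxes with summable sides are used by Cohen et al. (2011). Related expansions in increasing dimension are given by He and Shao (2000) and Donald et al. (2003).

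Sections 2 and 3 describe the model and the estimators. Section 4 states the theorem and compares it with the printed version. The appendix contains the assumptions and the complete proof, which uses no lemma of GQZ. The supplement only supports the comparison.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or array. The maximal absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The larger of the two, $\|\cdot\|_{rc}$, is submultiplicative and dominates $\|\cdot\|$. The vector of ones is $\mathbf 1$, and $J_n=I_n-\mathbf 1\mathbf 1'/n$. Positive constants $c,C$ do not depend on $(n,T)$ and may change between uses. Limits are taken as $(n,T)\to\infty$, and $N=n(T-1)$.

## 2. Model specification

For $t=1,\dots,T$, the $n$ outcomes satisfy
$$
B_1Y_t=(\gamma_0I_n+B_2)Y_{t-1}+X_t\beta_0+\mathbf c+\alpha_t\mathbf 1+B_3^{-1}E_t ,\qquad E_t=(\epsilon_{1t},\dots,\epsilon_{nt})',
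$$
where $\mathbf c$ and $\alpha_t$ are fixed effects. Let $G_k=\{g_k(d_{ij})\}$ for unknown functions $g_k$ of exogenous distances. The spatial autoregressive (SAR) and matrix exponential (MESS) specifications are
$$
\text{SAR: }(B_1,B_2,B_3)=(I_n-G_1,\;G_2,\;I_n-G_3),\qquad \text{MESS: }B_k=e^{G_k}.
$$
The variance $\sigma_{it}^2$ of $\epsilon_{it}$ is constant (V0), depends only on $i$ (V1), or depends only on $t$ (V2).

The sieve replaces $G_k$ by $\Xi_k(\lambda_k)=\sum_{l\le \ell_k}\lambda_{kl}\Phi_{kl}$, with known basis matrices $\Phi_{kl}$. This turns $B_k$ into a matrix $S_k(\lambda_k)$. Put $\ell=\max_k\ell_k$, $\pi=(\gamma,\beta')'$ and $\theta=(\pi',\lambda_1',\lambda_2',\lambda_3')'$. The dimension of $\pi$ is fixed, and $\theta_0$ collects $\pi_0$ and the true series coefficients. The residual is
$$
V_t(\theta)=S_3\{S_1Y_t-(\gamma I_n+S_2)Y_{t-1}-X_t\beta\}.
$$

## 3. GMM estimation

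### 3.1 Moment conditions

Let $V(\theta)$, $Y$, $Y_-$ and $\epsilon$ stack $V_t(\theta)$, $Y_t$, $Y_{t-1}$ and $E_t$ over $t$. An $n\times n$ matrix acts on a stacked vector period by period. Forward orthogonal deviations are given by the $N\times nT$ matrix $F=\{f_{ts}\}\otimes I_n$, where
$$
u_t^*=(Fu)_t=\sqrt{\tfrac{T-t}{T-t+1}}\Big(u_t-\frac1{T-t}\sum_{s>t}u_s\Big).
$$
Write $v(\theta)=J_nFV(\theta)$ and $e=F\epsilon$.

The moments use $n\times\ell_q$ instruments $Q_t$, matrices $P_{jt}$ for $j\le \ell_p$, and a centering matrix $\mathcal J_t$ specified below. Let $q_j$ stack the $j$th columns of the $\mathcal J_tQ_t$. Let $M_j$ be block diagonal with blocks $\mathcal J_t(P_{jt}+P_{jt}')\mathcal J_t/2$. Then
$$
m(\theta)=N^{-1}\big(v'M_1v,\dots,v'M_{\ell_p}v,\;q_1'v,\dots,q_{\ell_q}'v\big)',\qquad v=v(\theta).
$$
Let $\xi$ be the same vector with $e$ in place of $v$.

### 3.2 Optimal and best GMM estimation

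For a vector $\mathbf s=(s_{it})$ of variances, let $\Sigma_{\mathbf s}$ be the diagonal matrix of its entries with $t<T$, and define
$$
\Omega(\mathbf s)=N^{-1}\operatorname{Diag}\Big(\{2\operatorname{tr}(\Sigma_{\mathbf s}M_j\Sigma_{\mathbf s}M_k)\}_{jk},\ \{q_j'\Sigma_{\mathbf s}q_k\}_{jk}\Big).
$$
At the true variances this is the matrix $\Omega_N$ in equation (6) of GQZ.

To estimate it, call a *cell* the whole panel under (V0), one unit under (V1), and one period under (V2). Given an initial estimator $\tilde\theta$, put $\tilde\omega=(J_T\otimes J_n)V(\tilde\theta)$. Let $\tilde\sigma_{it}^2$ be the mean square of $\tilde\omega$ over the cell containing $(i,t)$. The feasible weighting matrix is $\Omega(\tilde\sigma^2)$.

For a positive definite $\tilde\Omega$, define
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\ m(\theta)'\tilde\Omega^{-1}m(\theta).
$$
The optimal estimator (OGMME) takes $\mathcal J_t=J_n$. The best estimator (BGMME) takes
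$$
\mathcal J_t=\Sigma_t^{-1}-\Sigma_t^{-1}\mathbf 1(\mathbf 1'\Sigma_t^{-1}\mathbf 1)^{-1}\mathbf 1'\Sigma_t^{-1},\qquad \Sigma_t=\operatorname{Var}(E_t),
$$
with the $Q_t$ and $P_{jt}$ in equations (10)–(11) of GQZ. In both cases $\mathcal J_t$ is symmetric, $\mathcal J_tJ_n=\mathcal J_t$ and $\|\mathcal J_t\|_{rc}\le C$. One proof therefore covers both.

## 4. Asymptotic properties

The regularity conditions are in Appendix B. The conditions on the sample size and the sieve are as follows.

**Assumption 1 (Sample size).** $n=o(T^{p/2})$ for some $p>2$.

**Assumption 2 (Sieve).** $\ell\to\infty$, and $\max_k\|G_k-\Xi_k(\lambda_{k0})\|_{rc}\le C\ell^{-\varsigma}$ for some $\varsigma>2$.

GQZ state the approximation rate entrywise and use it in this norm (their Lemma S5). Their two rate conditions are
$$
\ell^{3/2-\varsigma}+\ell^{3/2}/n\to0, \tag{R1}
$$
$$
\sqrt{(T-1)\ell^3/n}+\sqrt N\,\ell^{3/2-\varsigma}\to0. \tag{R2}
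$$

### 4.1 Consistency and asymptotic normality

Put $\bar m=\mathrm Em$, $D=\partial\bar m(\theta_0)$ and $\Gamma_N=N\operatorname{Var}(\xi)$. Let $K_\pi$ denote the rows of
$$
K=-(D'\Omega_N^{-1}D)^{-1}D'\Omega_N^{-1}
$$
that correspond to $\pi$.

**Theorem 4.1.** *Let Assumptions 2 and B1–B6 hold.*

*(i) Assume (R1) and $\|\tilde\Omega\|+\|\tilde\Omega^{-1}\|=O_p(1)$. The latter holds for the identity and for any estimator of $\Omega_N$ that is consistent in spectral norm. Then*
$$
\|\hat\theta-\theta_0\|=O_p\big(\sqrt{\ell/n}+\ell^{1/2-\varsigma}\big)=o_p(1).
$$

*(ii) Assume (R2). Let $\tilde\Omega=\Omega_N$, or let $\tilde\Omega=\Omega(\tilde\sigma^2)$ and add Assumptions 1 and B7. Then there is a nonrandom $\bar K$ with $\|\bar K-K\|=o_p(1)$ such that*
$$
\|\hat\theta-\theta_0-\bar K\xi\|=o_p(N^{-1/2}). \tag{1}
$$
*Moreover, $\sqrt N(\hat\pi-\pi_0)\to_d\mathcal N(0,\Sigma_\pi)$, where, provided the limit exists,*
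$$
\Sigma_\pi=\begin{cases}\operatorname{plim}K_\pi\Omega_NK_\pi'&\text{under (V0) and (V1)},\\ \operatorname{plim}K_\pi\Gamma_NK_\pi'&\text{under (V2)}.\end{cases}
$$

### 4.2 Comparison with the printed statement

Under (V0) and (V1), $\Sigma_\pi$ is the variance given by GQZ (Section S1). We depart from them by using $\Gamma_N$ under (V2) and by restricting the instruments in Assumption B4(ii). Both instrument sets they propose satisfy that restriction. Neither departure can simply be dropped.

**Proposition 4.2.** *There are designs satisfying (R2) and the assumptions of GQZ, read as in Appendix B, in which:*

*(a) (V2) holds and $\sqrt N(\hat\beta+\hat\gamma-\beta_0-\gamma_0)\to_d\mathcal N(0,2)$, while their formula gives variance $1$;*

*(b) (V0) holds and the same statistic converges to the mixture $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,3)$.*

**Remark 1 (What is not proved).** Theorem 4.1 has three further limits, which we do not show to be necessary.

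1. The theorem of GQZ does not specify $\Theta$, and their Lemma C2 takes a cube for $\lambda$. On a cube, $\|\Xi_k\|$ can be of order $\ell$. We use the smaller sets of Assumption B6.
2. Their proof works with $\Omega_N$, and their statement permits any consistent $\tilde\theta$. For the feasible weight in part (ii), we need a rate for $\tilde\theta$ and, under (V1), $2p$ moments. By part (i), a first GMM step with the identity weight has the required rate.
3. As in their proof, $\mathcal J_t$, $Q_t$ and $P_{jt}$ in the best moments are evaluated at the true parameters. Their Algorithm 1 estimates these objects. Neither proof accounts for that additional error.

**Remark 2 (Local identification).** Like the proof of GQZ, Assumption B5(iii) applies the rank condition between $\theta_0$ and other points of $\Theta$. Suppose it holds only at $\theta_0$. Under (R2), Lemma C4, which uses no rank condition, extends it to the ball $\|\theta-\theta_0\|\le c/\ell$ for small $c$. The theorem then holds for the minimizer over that ball.

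## 5. Conclusion

The limit theory of these estimators follows from one variance inequality, a bound on the curvature of the expected moments, and the martingale central limit theorem. The argument also gives the expansion (1) for the sieve coefficients. The effect of estimating the best moments remains open.

## A. Notations and Definitions

Index the entries of $\epsilon$ by $r=1,\dots,nT$, ordered by period and then by unit. For a function $u$ of $\epsilon$, let $u^{(r)}$ be its value after $\epsilon_r$ is replaced by an independent copy.

**Definition A1.** For a random vector $u=u(\epsilon)$, put
$$
\mathsf a(u)=\max_i\|u_i\|_{L^4},\qquad \mathsf b(u)=T^{-1/2}\max_r\sum_i\|u_i-u_i^{(r)}\|_{L^4},\qquad |u|_*=\mathsf a(u)+\mathsf b(u).
$$

For a nonrandom matrix $H$, the triangle inequality gives
$$
\mathsf a(Hu)\le\|H\|_\infty\mathsf a(u),\qquad \mathsf b(Hu)\le\|H\|_1\mathsf b(u). \tag{A1}
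$$
The matrix $F$ satisfies $FF'=I_N$, $\|F\|_\infty\le2$ and $\|F\|_1\le C\ln T$.

We quote three classical results.

* *Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). A square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_r\mathrm E(f-f^{(r)})^2$.
* *Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1, with a constant limit). If a martingale difference array satisfies $\sum_r\mathrm Ex_r^4\to0$ and its conditional variances sum to $\sigma^2+o_p(1)$, then $\sum_rx_r\to_d\mathcal N(0,\sigma^2)$.
* *Marcinkiewicz–Zygmund inequality.* Independent centered variables $x_t$ with bounded $p$th absolute moments, $p\ge2$, satisfy $\mathrm E|T^{-1}\sum_{t\le T}x_t|^p\le CT^{-p/2}$.

## B. Regularity Assumptions

**Assumption B1.** The $\epsilon_{it}$ are independent and centered, with $\sigma_{it}^2\ge c$ and $\mathrm E\epsilon_{it}^4\le C$. One of (V0), (V1) and (V2) holds.

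**Assumption B2.** The matrices $G_k$, $\Phi_{kl}$, $B_1^{-1}$, $B_3^{-1}$ and $\Upsilon=\sum_{j\ge0}\operatorname{abs}(A^j)$ are nonrandom and uniformly bounded in $\|\cdot\|_{rc}$. Here $A=B_1^{-1}(\gamma_0I_n+B_2)$, and $\operatorname{abs}$ acts entrywise.

**Assumption B3.** The entries of $X_t$, $\mathbf c$, $\alpha_t$ and $Y_0$ are uniformly bounded constants. Centering removes the time effects: $\alpha_tJ_nS_3(\lambda_3)\mathbf 1=0$ for all $\lambda_3$.

GQZ use the bounds on the inverses and on $Y_0$ in their backward substitution. They use the removal of time effects in their equation (4). It holds when each $\Phi_{3l}$ has constant row sums.

**Assumption B4 (Instruments).**

(i) $\ell_p+\ell_q\le C\ell$. The $P_{jt}$ are nonrandom with $\|P_{jt}\|_{rc}\le C$, and each $M_j$ has zero diagonal. The matrix $Q_t$ is a function of $E_1,\dots,E_{t-1}$.

(ii) $\max_j|q_j|_*\le C$.

GQZ call the instrument matrix block diagonal, but count only $\ell_q$ linear moments. We follow the count and stack the $Q_t$. Their B4 cannot hold otherwise, since a Gram matrix with trace $O_p(\ell_q)$ would need $(T-1)\ell_q$ eigenvalues bounded away from zero.

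**Assumption B5 (Identification).**

(i) $\|L'L/N\|=O_p(1)$, where $L=\partial v(\theta_0)/\partial(\pi',\lambda_1',\lambda_2')$.

(ii) $\|\Omega_N\|+\|\Omega_N^{-1}\|=O_p(1)$.

(iii) $\|D\|\le C$, and $D_\theta'D_\theta\ge cI$ for all $\theta\in\Theta$, where $D_\theta=\int_0^1\partial\bar m(\theta_0+s(\theta-\theta_0))\,ds$.

Part (i) is the upper bound in their B5(i). We read that assumption without the zero columns of their regressor matrix, which would make its lower bound impossible. Part (iii) is their rank condition in the mean-value form used to prove their Lemma C2. Forneron and Zhong (2023) study global conditions of this kind.

**Assumption B6 (Parameter space).** $\Theta$ is compact and contains $\mathcal B=\{\theta:\|\theta-\theta_0\|\le c/\ell\}$. There are $w_l$ with $\sum_lw_l\le C$ such that $|\theta_l|\le w_l$ on $\Theta$.

Under the coefficient decay $O(l^{-\tau})$, $\tau>1$, in their B2(iii), one may take a compact neighborhood of $\pi_0$ times $\{|\lambda_{kl}|\le C(l^{-\tau}+\ell^{-1})\}$.

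**Assumption B7 (First step).** $\|\tilde\theta-\theta_0\|_1=o_p(\ell^{-1/2})$. Under (V1), $\mathrm E|\epsilon_{it}|^{2p}\le C$ for the $p$ of Assumption 1.

## C. Lemmas and Theorems

### C.1 Key lemmas

Assumptions 2 and B1–B6 are maintained throughout. We first record two consequences of the model.

Entrywise, $(k+1)\operatorname{abs}(A^k)\le\sum_{j\le k}\operatorname{abs}(A^j)\operatorname{abs}(A^{k-j})\le\Upsilon^2$. Hence $\|A^k\|_{rc}\le1/2$ for a fixed $k$, and $\sum_j\|A^j\|_{rc}\le C$ (compare Datko, 1970). With $\mathcal L$ the $T\times T$ lag matrix, backward substitution gives
$$
Y=\mathrm EY+\sum_{j\ge0}(\mathcal L^j\otimes A^jB_1^{-1}B_3^{-1})\epsilon,\qquad \|\mathrm EY\|_\infty\le C. \tag{C1}
$$
By (A1) and $\ln T\le C\sqrt T$, it follows that $|FY|_*+|FY_-|_*\le C$.

Next, put $S_{k0}=S_k(\lambda_{k0})$. The matrix exponential is Lipschitz on $\|\cdot\|_{rc}$-bounded sets, so $\|S_{k0}-B_k\|_{rc}\le C\ell^{-\varsigma}$. When all parameters except $\lambda_3$ take their true values,
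$$
V_t=S_3(\lambda_3)\big\{\mathbf c+\alpha_t\mathbf 1+B_3^{-1}E_t+(S_{10}-B_1)Y_t-(S_{20}-B_2)Y_{t-1}\big\}. \tag{C2}
$$
The operator $J_nF$ removes both fixed effects, so $\mathsf a(v(\theta_0)-J_ne)\le C\ell^{-\varsigma}$. Since $M_j$ and $q_j$ absorb $J_n$, Hölder's inequality bounds each entry of $m(\theta_0)-\xi$ by $C\ell^{-\varsigma}$ in $L^2$. Thus
$$
\mathrm E\|m(\theta_0)-\xi\|\le C\ell^{1/2-\varsigma}. \tag{C3}
$$

**Lemma C1 (Variance inequality).** *For vectors $u(\epsilon)$ and $\tilde u(\epsilon)$ of equal length,*
$$
\operatorname{sd}(u'\tilde u/N)\le Cn^{-1/2}\{\mathsf a(u)\mathsf b(\tilde u)+\mathsf b(u)\mathsf a(\tilde u)\}\le Cn^{-1/2}|u|_*|\tilde u|_* .
$$

*Proof.* Redrawing $\epsilon_r$ changes $u'\tilde u$ by $u'(\tilde u-\tilde u^{(r)})+(u-u^{(r)})'\tilde u^{(r)}$. By Hölder's inequality, the $L^2$ norm of this change is at most $\sqrt T$ times the expression in braces. Apply the Efron–Stein inequality and use $nT\cdot T/N^2\le4/n$. ∎

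**Lemma C2 (Uniform bounds).** *For every partial derivative $\partial^\kappa$ of order $0\le|\kappa|\le3$ and every $j$,*
$$
\sup_\Theta|\partial^\kappa v|_*\le C,\qquad \Big\|\sup_\Theta|\partial^\kappa(m_j-\bar m_j)|\Big\|_{L^2}\le Cn^{-1/2}.
$$

*Proof.* For a power series $u(\theta)=\sum_\nu u_\nu\theta^\nu$ in multi-index notation, put $[u]=\sum_\nu|u_\nu|_*w^\nu$. For a series of nonrandom matrices, use $\|\cdot\|_{rc}$ in place of $|\cdot|_*$. By (A1), $[Hu]\le[H][u]$, and the same holds for products of matrices.

Assumptions B2 and B6 give $[\Xi_k]\le C$. For $d\ge1$, $\partial^\kappa\Xi_k^d$ is a sum of at most $d^3$ products of $d$ factors, each equal to $\Xi_k$ or some $\Phi_{kl}$. Therefore $[\partial^\kappa S_k]\le1+\sum_{d\ge1}d^3C^d/d!$ in both specifications. The product rule gives $[\partial^\kappa v]\le C$, which proves the first claim.

It follows that $\partial^\kappa m_j$ is a sum of at most eight terms $u(\theta)'\tilde u(\theta)/N$ with $[u],[\tilde u]\le C$. Everywhere on $\Theta$, such a term differs from its mean by at most
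$$
\sum_{\nu,\nu'}w^{\nu+\nu'}\,\big|u_\nu'\tilde u_{\nu'}-\mathrm Eu_\nu'\tilde u_{\nu'}\big|/N .
$$
By Lemma C1, this sum has $L^2$ norm at most $Cn^{-1/2}[u][\tilde u]$. ∎

By Lemmas C1 and C2, the matrices $\Omega_N$ and $L'L/N$ lie within $O_p(\ell/\sqrt n)$ of their means. Under (R2) this is $o_p(\ell^{-1/2})$, so the means inherit the bounds of B5(i)–(ii). Since $\sigma_{it}^2\ge c$, all conformable unit vectors $a$ then satisfy
$$
\Big\|\sum_ja_jM_j\Big\|_F^2\le CN,\qquad \mathrm E\Big\|\sum_ja_jq_j\Big\|^2\le CN,\qquad \mathrm E\|La\|^2\le CN. \tag{C4}
$$

**Lemma C3 (Central limit theorem).** *We have $\mathrm E\xi=0$, and $\Gamma_N=\mathrm E\Omega_N$ under (V0) and (V1). Under (R2), $\|\Gamma_N\|\le C$, and $\sqrt Na'\xi\to_d\mathcal N(0,\sigma^2)$ for any nonrandom $a$ with $\|a\|\le C$ and $a'\Gamma_Na\to\sigma^2$.*

*Proof.* Write $Na'\xi=e'Me+q'e$, where $M$ and $q$ are the corresponding combinations of the $M_j$ and the $q_j$. Since $M$ is block diagonal with zero diagonal, $F'MF$ has zero diagonal. Let $H$ be its strictly lower triangular part. Then
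$$
Na'\xi=\sum_r\epsilon_rz_r,\qquad z=2H\epsilon+F'q .
$$
Because $f_{ts}=0$ for $s<t$, each $z_r$ depends only on $\epsilon_1,\dots,\epsilon_{r-1}$. The sum is therefore a martingale, and $\mathrm E\xi=0$.

Put $\Sigma=\operatorname{Var}(\epsilon)$ and $\Sigma^*=F\Sigma F'$. The same representation gives
$$
\operatorname{Var}(e'Me)=2\operatorname{tr}\{(\Sigma^*M)^2\},\qquad \operatorname{Var}(q'e)=\mathrm Eq'\Sigma^*q .
$$
As $\|\Sigma^*\|\le C$, (C4) yields $\|\Gamma_N\|\le C$ under (R2).

Under (V0) and (V1), $\Sigma^*=I_{T-1}\otimes\Sigma_1$, so these two variances add up to $Na'\mathrm E\Omega_Na$. The covariance is a combination of terms $\mathrm E(q_{ks}e_{ks}e_{it}e_{jt})$, indexed by units and periods, with $i\ne j$. Let $\mathrm E_s$ condition on $E_1,\dots,E_{s-1}$. This fixes $q_{ks}$, leaves the units independent and gives $\mathrm E_se_{ks}=0$. A term can thus be nonzero only if $k\in\{i,j\}$, say $k=i$. In that case
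$$
\mathrm E_s(e_{is}e_{it}e_{jt})=\mathrm E_s(e_{is}e_{it})\,\mathrm E_se_{jt}.
$$
The first factor vanishes for $t\ne s$ because the rows of $F$ are orthogonal. The second vanishes for $t=s$. Hence $\Gamma_N=\mathrm E\Omega_N$.

Finally, $\|a\|_1\le C\sqrt\ell$ and (A1) give $|z|_*\le C\sqrt\ell\ln T$. The conditional variances of the terms $\epsilon_rz_r/\sqrt N$ sum to $z'\Sigma z/N$, whose mean is $a'\Gamma_Na$. By Lemma C1 and (R2),
$$
\operatorname{Var}(z'\Sigma z/N)+N^{-2}\sum_r\mathrm E\epsilon_r^4\,\mathrm Ez_r^4\le C\ell^2(\ln T)^4/n\to0 .
$$
The martingale central limit theorem applies. ∎

**Lemma C4 (Curvature).** *Under (R2), the array $\partial^d\bar m$ of all derivatives of order $d$ satisfies $\sup_{\mathcal B}\|\partial^d\bar m\|_F^2\le C\ell^d$ for $d=2,3$.*

*Proof.* Let $u$ and $\tilde u$ be partial derivatives of $v$ of order at most three. By (C1) and $\|F\|=1$, they are affine in $\epsilon$ with coefficient matrices of bounded spectral norm. Thus $\|\operatorname{Cov}(u,\tilde u)\|_F^2\le CN$, and also $\mathrm E\|u\|^2\le CN$. The identity $\|x\|=\sup_{\|a\|=1}a'x$, the Cauchy–Schwarz inequality and (C4) give
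$$
\sum_j(\mathrm Eq_j'u/N)^2+\sum_j\big(\operatorname{tr}\{M_j\operatorname{Cov}(u,\tilde u)\}/N\big)^2\le C .
$$
Summing over the $O(\ell^d)$ derivatives handles the linear moments and the covariance part of the quadratic moments.

The remaining part is $\mu'M_j\mu$, where $\mu=\mathrm Ev/\sqrt N$. Each partial derivative of $\mu$ of order at most three has bounded norm, so $\|\partial^2\mu\|_F\le C\ell$. At $\theta_0$, (C2) shows that $\mu$ and each $\partial\mu/\partial\lambda_{3l}$ have norm $O(\ell^{-\varsigma})$. The other columns of $\partial\mu(\theta_0)$ form $\mathrm EL/\sqrt N$, which is bounded by (C4). Integrating from $\theta_0$ gives, on $\mathcal B$,
$$
\|\partial\mu\|\le C,\qquad \|\mu\|\le C/\ell .
$$

Since $d\le3$, every term in the product rule for $\partial^d(\mu'M_j\mu)$ has a factor of order zero or one. Terms with a factor of order zero give $O(\ell^{d+1})$ entries of size $O(1/\ell)$. The others group into $O(\ell^d)$ vectors $(\partial\mu)'M_j\partial^\kappa\mu$ with $|\kappa|=d-1$, each of bounded norm. Both sums of squares are $O(\ell^d)$. ∎

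**Lemma C5 (Weighting matrix).** *Under the conditions of Theorem 4.1(ii), there is a nonrandom $\bar\Omega$ with $\|\tilde\Omega-\bar\Omega\|=o_p(\ell^{-1/2})$ and $\|\bar\Omega-\Omega_N\|=o_p(1)$.*

*Proof.* For $\tilde\Omega=\Omega_N$, take $\bar\Omega=\mathrm E\Omega_N$. For the feasible weight, let $\langle u\rangle$ be the largest root mean square of $u$ over a cell. Let $\check\sigma_{it}^2$ be the cell mean square of $\dot\epsilon=(J_T\otimes I_n)\epsilon$.

Under (V0) and (V2), there are at most $T$ cells, and each averages over $n$ independent units. By Chebyshev's inequality, the cell mean squares of $\epsilon$ and $\dot\epsilon$ are uniformly within $O_p(\sqrt{T/n})$ of their means. Put $s_{it}=\mathrm E\check\sigma_{it}^2=\sigma_{it}^2+O(1/T)$.

Under (V1), apply the Marcinkiewicz–Zygmund inequality to the time averages of $\epsilon_{it}$ and $\epsilon_{it}^2-\sigma_{it}^2$. Since $nT^{-p/2}\to0$, a union bound shows that both are $o_p(1)$ uniformly in $i$. Put $s_{it}=\min(\check\sigma_{it}^2,C)$ for a large $C$.

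In every case $\langle\epsilon\rangle=O_p(1)$, and $s_{it}$ is bounded and depends only on the disturbances of unit $i$. Moreover,
$$
\max|s_{it}-\check\sigma_{it}^2|=o_p(\ell^{-1/2}),\qquad \max|s_{it}-\sigma_{it}^2|=o_p(1). \tag{C5}
$$

For $T\times T$ and $n\times n$ matrices $H_1$ and $H_2$, we have $\langle(H_1\otimes H_2)u\rangle\le\|H_1\|_{rc}\|H_2\|_{rc}\langle u\rangle$. Indeed, a factor acting within cells is bounded by its spectral norm, and one acting across cells by its row sums. Hence (C1), (C2) and the Lipschitz property of the $S_k$ give, when $\|\tilde\theta-\theta_0\|_1\le1$,
$$
\langle\tilde\omega-\dot\epsilon\rangle\le C(\|\tilde\theta-\theta_0\|_1+\ell^{-\varsigma})(1+\langle\epsilon\rangle)+2\max_t|\mathbf 1'E_t/n| .
$$
The last term is $O_p(\sqrt{T/n})$, so the right side is $o_p(\ell^{-1/2})$. Thus (C5) also holds with $\tilde\sigma^2$ in place of $\check\sigma^2$.

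For each $a$, the form $a'\Omega(\mathbf s)a$ is a nonnegative combination of the entries of $\mathbf s$ and their pairwise products. On bounded sets, therefore,
$$
\|\Omega(\mathbf s)-\Omega(\tilde{\mathbf s})\|\le C\|\Omega_N\|\,\|\mathbf s-\tilde{\mathbf s}\|_\infty .
$$
So $\Omega(\mathbf s)$ is within $o_p(\ell^{-1/2})$ of $\tilde\Omega$ and within $o_p(1)$ of $\Omega_N$.

With $\circ$ the entrywise product, the nonzero entries of $\Omega(\mathbf s)$ are $2\mathbf s'(M_j\circ M_k)\mathbf s/N$ and $(\mathbf s\circ q_j)'q_k/N$. Redrawing one disturbance changes at most $T$ entries of $\mathbf s$. Thus $\mathbf s$ and $\mathbf s\circ q_j$ have $\mathsf a\le C$ and $\mathsf b\le C\sqrt T$. Lemma C1 and (R2) give
$$
\|\Omega(\mathbf s)-\mathrm E\Omega(\mathbf s)\|_F=O_p(\ell\sqrt{T/n})=o_p(\ell^{-1/2}).
$$
Take $\bar\Omega=\mathrm E\Omega(\mathbf s)$. ∎

### C.2 Proof of Theorem 4.1

Put $h=\hat\theta-\theta_0$.

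(i) Lemma C2 gives $\sup_\Theta\|m-\bar m\|=O_p(\sqrt{\ell/n})$. By (C3) and $\mathrm E\xi=0$, we have $\|\bar m(\theta_0)\|\le C\ell^{1/2-\varsigma}$. Since $\hat\theta$ is a minimizer, $\|m(\hat\theta)\|\le O_p(1)\|m(\theta_0)\|$. Assumption B5(iii) now yields
$$
c\|h\|\le\|\bar m(\hat\theta)-\bar m(\theta_0)\|\le\|m(\hat\theta)\|+\|m(\theta_0)\|+2\sup_\Theta\|m-\bar m\|=O_p\big(\sqrt{\ell/n}+\ell^{1/2-\varsigma}\big).
$$

(ii) Under (R2), part (i) gives $\|h\|=O_p(\sqrt{\ell/n})=o_p(1/\ell)$. With probability tending to one, $\hat\theta$ is therefore interior to $\mathcal B$, and
$$
\partial m(\hat\theta)'\tilde\Omega^{-1}\Big\{m(\theta_0)+\int_0^1\partial m(\theta_0+sh)\,ds\;h\Big\}=0. \tag{C6}
$$
Let $\bar K=-(D'\bar\Omega^{-1}D)^{-1}D'\bar\Omega^{-1}$. By B5 and Lemma C5, $\|\bar K\|\le C$ and $\|\bar K-K\|=o_p(1)$. Define
$$
R=\|h-\bar K\xi\|,\qquad \eta=\sup_{0\le s\le1}\|\partial m(\theta_0+sh)-D\|+\|\tilde\Omega-\bar\Omega\|.
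$$

We first bound $R$ by $\eta$. Lemmas C2, C4 and C5 give $\eta\le O_p(\ell/\sqrt n)+C\ell\|h\|+o_p(1)=o_p(1)$. We can therefore solve (C6) for $h$, obtaining $h=\{\bar K+O_p(\eta)\}m(\theta_0)$. By (C3), $\|m(\theta_0)-\xi\|=o_p(N^{-1/2})$. By Lemma C3, $\|\xi\|=O_p(\sqrt{\ell/N})$. Hence
$$
R\le O_p(\sqrt{\ell/N})\,\eta+o_p(N^{-1/2}). \tag{C7}
$$

We next bound $\eta$ by $R$. Let $\mathcal H[b]$ be the derivative of $\partial\bar m$ at $\theta_0$ in the direction $b$. By Lemma C4, the nonrandom linear map $\mathcal H$ has Frobenius norm at most $C\ell$. Taylor's theorem and Lemmas C2, C4 and C5 give
$$
\eta\le\|\mathcal H[\bar K\xi]\|_F+C\ell R+C\ell^{3/2}\|h\|^2+O_p(\ell/\sqrt n)+o_p(\ell^{-1/2}).
$$
The vector $\bar K\xi$ is centered with covariance at most $CI/N$, so $\mathrm E\|\mathcal H[\bar K\xi]\|_F^2\le C\ell^2/N$. Also, $\ell^{3/2}\|h\|^2=O_p(\ell^{5/2}/n)$. Since $\ell^3/n\to0$,
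$$
\eta\le C\ell R+o_p(\ell^{-1/2}). \tag{C8}
$$

Substituting (C8) into (C7) gives
$$
R\le O_p(\sqrt{\ell^3/N})\,R+o_p(N^{-1/2}).
$$
The coefficient of $R$ on the right is $o_p(1)$, which proves (1).

Lemma C3 and the Cramér–Wold device, applied to the $\pi$-rows of $\bar K\xi$, give asymptotic normality with variance $\operatorname{plim}K_\pi\Gamma_NK_\pi'$. Under (V0) and (V1), $\|\Gamma_N-\Omega_N\|=\|\mathrm E\Omega_N-\Omega_N\|=o_p(1)$, so $\Omega_N$ may replace $\Gamma_N$. ∎

## Supplementary material

### S1. Agreement with the objects in GQZ

*Instruments.* The typical instruments of GQZ are $\|\cdot\|_{rc}$-bounded matrices applied to $Y_{t-1}$ or $X_t^*$. They satisfy B4(ii) by (A1) and (C1).

Their best instruments also involve bounded constants, backward time averages of the outcomes, $S_{10}^{-1}$, and sums of powers of $A_y=S_{10}^{-1}(\gamma_0I_n+S_{20})$. A Neumann series gives $\|S_{10}^{-1}-B_1^{-1}\|_{rc}\to0$. Hence eventually $\|A_y^k\|_{rc}\le3/4$ for the fixed $k$ used before (C1), and these sums are bounded. Backward averaging has row sums at most one and column sums $O(\ln T)$. So B4(ii) holds again.

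*The variance formula.* By the partitioned inverse formula, our $K_\pi$ is their expression evaluated at the exact expected Jacobian $D$. They display only the leading terms of $D$, with the signs of the $\lambda_1$ and $\lambda_3$ columns reversed. These signs do not affect $K_\pi$. We check that the omitted terms vanish in spectral norm under (R2) and (V0) or (V1).

For a unit vector $b$, the model expresses the period-$t$ block of $Lb$ as $C_b(FY_-)_t+\tilde C_be_t$ plus a constant, with $C_b$ and $\tilde C_b$ free of $t$. Apart from entries of order $\ell^{-\varsigma}$, the omitted part of $a'Db$ is
$$
\frac2N\sum_t\operatorname{tr}\big\{M_t(a)\,C_b\operatorname{Cov}((FY_-)_t,e_t)\big\},
$$
where $\|a\|=1$ and $M_t(a)$ is the $t$th block of $\sum_ja_jM_j$.

By (C1), the covariance has norm $O(1/(T-t))$. For $2\le t\le T/2$, the coefficient of $E_{t-1}$ in $(FY_-)_t$ is $B_1^{-1}B_3^{-1}+O(1/T)$. Therefore $\mathrm E\|Lb\|^2\ge cT\|C_b\|_F^2$, and (C4) gives $\|C_b\|_F^2\le Cn$. The Cauchy–Schwarz inequality and (C4) bound the display by $C\sqrt{n/N}\to0$.

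### S2. Proof of Proposition 4.2

*The design.* Let $T$ be even, $n=T^3$ and $\ell=\lfloor\sqrt T\rfloor$. Take the SAR model with $G_k=0$, $\gamma_0=0$, $\beta_0=1$, $Y_0=0$, zero fixed effects and normal disturbances. Then $Y_t=X_t+E_t$. The approximation error is zero, so (R2) holds with large $\varsigma$.

Place the units on a cycle. Let $\Phi_{kl}=\Phi_l$ be the 0–1 matrix linking units $l$ steps apart, and put $\Phi_0=I_n$. Let $X_t=x$ for $t\le T/2$ and $X_t=-x$ afterwards. Choose $x\in\{-1,1\}^n$ so that
$$
\big\|\{x'\Phi_lJ_n\Phi_kx/n\}_{0\le l,k\le\ell+1}-\operatorname{Diag}(1,2,\dots,2)\big\|_F\to0 .
$$
Such an $x$ exists because, for independent random signs, the expected squared distance is $O(\ell^2/n)$.

Use the instruments $\Phi_lX_t^*$ and $\Phi_l(Y_{t-1}-X_{t-1})$ for $0\le l\le\ell$, with $X_0=0$. Use $P_{lt}=\Phi_l+2I_n/(n-1)$ for $1\le l\le\ell$, and $\mathcal J_t=J_n$. There are as many moments as parameters.

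Order the moments as just listed, and the parameters as $(\beta,\lambda_1)$, $(\gamma,\lambda_2)$, $\lambda_3$. Let $\Lambda=\operatorname{Diag}(1,2I_\ell)$. The variances below are constant on each half of the sample. Let $\mu_2$ and $\mu_4$ be the time averages of $\sigma_t^2$ and $\sigma_t^4$. Direct calculation gives, up to $o_p(1)$ in spectral norm,
$$
D=-\begin{pmatrix}\Lambda&\Lambda&0\\0&\mu_2\Lambda&0\\4\mu_2(0,I_\ell)&0&4\mu_2I_\ell\end{pmatrix},\qquad
\Omega_N=\operatorname{Diag}(\sigma_1^2\Lambda,\ \mu_4\Lambda,\ 4\mu_4I_\ell),
$$
$$
\frac{L'L}{N}=\begin{pmatrix}\Lambda+\mu_2\operatorname{Diag}(0,2I_\ell)&\Lambda\\ \Lambda&(1+\mu_2)\Lambda\end{pmatrix}.
$$
These matrices, and the upper-left $2\times2$ block of $D$, are bounded with bounded inverses. The rank conditions of GQZ therefore hold at $\theta_0$.

Take $\Theta$ as in Remark 2. The Jacobian is square and invertible, so (C6) gives $m(\hat\theta)=0$ with probability tending to one. Thus $\hat\theta$ also minimizes the criterion over any larger set and for any weight.

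Here $K=\bar K=-D^{-1}$. The first row of $D$, the expansion (1) and $F'F=J_T\otimes I_n$ give
$$
\sqrt N(\hat\beta+\hat\gamma-1)=N^{-1/2}\sum_{t<T}X_t^{*\prime}J_ne_t+o_p(1)=N^{-1/2}\sum_{t\le T}X_t'J_nE_t+o_p(1). \tag{S1}
$$

*Part (a).* Let $\sigma_t^2=1$ for $t\le T/2$ and $\sigma_t^2=3$ afterwards. The limit in (S1) is $\mathcal N(0,2)$. The formula of GQZ gives instead the limit of $N^{-1}\sum_t\sigma_t^2\|J_nX_t^*\|^2$. This equals $1$, because $X_t^*=0$ for $t>T/2$.

*Part (b).* Let $\sigma_t^2=1$, so that the limit in (S1) is $\mathcal N(0,1)$. Form a second instrument set by replacing the first instrument, for $t\ge2$, with $(I_n+\Phi_{\ell+1})X_t^*/\sqrt3$. Up to $o_p(1)$, this leaves $\Omega_N$ unchanged and divides the first row of $D$ by $\sqrt3$. The limit becomes $\mathcal N(0,3)$.

Now use the first set when $\epsilon_{11}\le0$ and the second otherwise. These instruments are predetermined and have bounded second moments. The approximation to $\Omega_N$ is unchanged, and the first row of $D$ is multiplied by $(1+3^{-1/2})/2$, up to $o(1)$. The assumptions of GQZ therefore still hold.

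On each event, the estimator coincides with the one for the corresponding instrument set. Deleting $\epsilon_{11}$ changes either linear expansion by $o_p(1)$, so both are asymptotically independent of the event. The limit is $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,3)$. ∎
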